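# Least-Squares Localization of Byzantine Workers in Analog Lagrange Coded Computing Is NP-Hard Within the Unique Decoding Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Analog Lagrange Coded Computing (ALCC), the responses of $N$ workers form codewords of a Discrete Fourier Transform (DFT) code of dimension $K$. In exact arithmetic, up to $(N-K)/2$ Byzantine workers can be located in polynomial time. Borah and Harshan showed that precision noise degrades the standard localizer, and improved it by a combinatorial search. We determine how far efficient localizers can go. Fix a positive rate and a positive fraction of Byzantine workers within the unique decoding radius. A key-equation decoder finds a set of suspects whose removal leaves a least-squares residual within a factor $2^{O(N)}$ of the optimum. We prove that the factor $2^{N^{1-\epsilon}}$ is NP-hard to achieve for every $\epsilon>0$. The reduction is deterministic for $N$ jointly decoded codewords and randomized for a single codeword. The hardness persists under independent Gaussian precision noise. We give a class of colluding attacks on which exhaustive search locates the attackers with overwhelming probability. Unless NP = RP, no polynomial-time decoder locates them throughout this class, or recovers the output within $2^{N^{1-\epsilon}}$ times the error of exhaustive search. The results are asymptotic and worst case. The attackers choose their positions and correlated complex errors of up to $2^{O(N)}$ times the noise level, and the decoder sees only the responses and must handle every codeword.

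## I. Introduction

Lagrange coded computing [2] evaluates a polynomial map on a dataset with the help of workers that may be slow, curious or dishonest. Its analog version, ALCC [3], works over the complex numbers and samples the encoding polynomial at the roots of unity. Borah and Harshan [1] observed that the responses then form codewords of a DFT code. The decoders for such codes [4], [5] can therefore remove up to $v=\lfloor (N-K)/2\rfloor$ corrupted responses.

### A. Motivation

Under precision noise, locating the corrupted responses is no longer an algebraic task. The experiments in [1] show that the standard localizer deteriorates as the number of attackers approaches $v$. The remedy proposed there pools all codewords and searches over $v$-subsets of a list of suspects. Against colluding workers, longer lists give better accuracy at a combinatorial cost, and the authors conclude from their plots that the master must pay in computation. This raises two questions.

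(i) Can a polynomial-time localizer do nearly as well as a search over all sets of workers?

(ii) If the best set is hard to find, can the master still reach the accuracy that this set would give?

The noiseless problem is easy in this range, so one might expect positive answers. Under standard complexity assumptions, both answers are negative.

### B. Contributions

Throughout, the rate and the Byzantine fraction are positive constants, and the number $A$ of Byzantine workers is at most $v$.

1) We determine the approximability of least-squares localization up to a factor $N^{o(1)}$ in the exponent. A joint key-equation decoder achieves the factor $2^{O(N)}$. Achieving $2^{N^{1-\epsilon}}$ is NP-hard for $N$ codewords, and NP-hard under randomized reductions for one codeword (see Section III-A). The lower bound thus covers both the independent and the joint localization settings of [1].

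2) We transfer the hardness to the Gaussian noise model of [1], on attacks where every wrong set of workers fits far worse than the true one. Unless NP = RP, both locating the attackers and approaching the accuracy of exhaustive search are intractable for decoders that use only the responses (see Section III-B).

3) As a corollary, best $A$-term approximation in the oversampled Fourier dictionary has the same inapproximability, under randomized reductions, at every constant oversampling factor greater than one.

4) The main tool is an explicit received matrix with $2^n$ candidate error sets that fit it well, while all other sets fit much worse. Further rows impose arbitrary Boolean constraints on the candidates (see Section IV).

### C. Novelty

Three lines of work are relevant, and Table I compares them with ours.

The first concerns robust analog coded computing. Collaborative decoding of random errors is analyzed in [6], and the approach of [1] is carried to other analog codes in [7], [8]. These works design and evaluate decoders. We know of no computational lower bound in this literature.

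The second concerns Reed–Solomon decoding over finite fields. Guruswami and Vardy [9] proved NP-hardness at radius $N-K-1$. Gandikota, Ghazi and Grigorescu [10] reached radius $N-K-\Theta(\log N/\log\log N)$. Both reductions choose the evaluation points; see Wan and Zhang [11] for recent progress and a discussion of this restriction. For full-length codes, Cheng and Wan [12] give a reduction from the discrete logarithm. Hardness for exact agreement necessarily lies beyond half the minimum distance. Our code is fixed, and our radius is at most half the distance.

The third concerns sparse approximation. The classical hardness results [13], [14] build the dictionary from the instance. For the Fourier dictionary on a fine grid, Donoho [15] and Demanet and Nguyen [16] obtained stability bounds, the latter through $\ell_0$ minimization. To our knowledge, hardness of that minimization was not known for this dictionary.

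**Table I: Comparison with earlier results.**

| Work | Code or dictionary | Regime | Hardness |
|---|---|---|---|
| [1] | Fixed DFT code | $A\le v$, noisy | None proved |
| [9], [10] | Points chosen by the reduction | $A$ near $N-K$, exact | NP-hard |
| [13], [14] | Dictionary chosen by the reduction | Noisy | Hard for general dictionaries |
| This work | Fixed DFT code | $A=\Theta(N)$, $A\le v$, noisy | Factor $2^{N^{1-\epsilon}}$, against an upper bound $2^{O(N)}$ |

We borrow several standard devices: weighted Fekete points [17], Harnack's inequality [18], the alternation argument of de la Vallée Poussin, isolation of a unique solution [19], and noise flooding from lattice cryptography.

## II. Error Localization with Precision Noise

### A. Model

Identify the workers with the set $\Omega$ of $N$-th roots of unity, and put $\zeta=e^{2\pi\iota/N}$. An honest worker $z$ returns $M$ numbers. Each has the form $c(z)$ for a polynomial $c$ of degree less than $K$, which we call a *codeword*. The corresponding entry of the first desired output $f(\mathbf X_1)$ is $c(\beta)$. We fix a rational $\beta>1$; the value in [1] is $1.5$.

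The master receives the $M\times N$ matrix
$$Y=C+E+P.$$
The rows of $C$ are codewords, $E$ is supported on the $A$ Byzantine columns, and $P$ is precision noise. All results assume that $K$ and $A$ are functions of $N$, computable in time polynomial in $N$, with
$$K/N\to R>0,\qquad A/N\to\alpha>0,\qquad A\le v .$$

For $S\subset\Omega$, define the *residual* $\rho_Y(S)\ge0$ by
$$\rho_Y(S)^2=\sum_{\text{rows }y}\ \min_{\deg c<K}\ \sum_{z\notin S}|y(z)-c(z)|^2 .$$
If $P$ has i.i.d. Gaussian entries and $C,E$ are unknown parameters, maximum-likelihood localization is the following problem.

> **Problem 1.** Given $Y$, find a set $S$ of size $A$ that minimizes $\rho_Y(S)$.

An algorithm *achieves the factor* $\gamma$ if it outputs a set of size $A$ whose residual is at most $\gamma$ times the minimum. Inputs have rational real and imaginary parts. In the Gaussian model, the decoder receives $Y$ rounded to polynomially many bits.

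### B. Notation

Constants may depend on $R,\alpha,\beta$. We write $x\lesssim y$ for $x\le N^{O(1)}y$, and $x\asymp y$ if also $y\lesssim x$. The symbol $O^*(y)$ denotes a quantity of modulus $\lesssim y$. Norms are Euclidean. For $T\subset\Omega$, put
$$\Lambda_T(z)=\prod_{u\in T}(z-u),\qquad \Pi_T(z)=\prod_{u\in T\setminus\{z\}}|z-u| .$$
Two points of $\Omega$ that are $j\le N/2$ steps apart have distance between $4j/N$ and $2\pi j/N$.

Suppose $|Z|=K+j$ and $\deg q<j$. Let $h=q/\Lambda_Z'$ on $Z$ and $h=0$ elsewhere. Then $\sum_z c(z)h(z)=0$ for every codeword $c$, because $\deg(qc)\le|Z|-2$. Hence
$$\|Yh\|\le\rho_Y(S)\,\|h\|\qquad\text{whenever }Z\cap S=\emptyset. \tag{1}$$

**Lemma 1.** *Let $T\subset\Omega$.*

*(a) For $z\in\Omega$, we have $2^{-N}\le\Pi_T(z)\le2^N$.*

*(b) If $|z-z'|\le2\pi/N$ and both points are at distance at least $1/(2N)$ from $T$, then $|\Lambda_T(z)|\asymp|\Lambda_T(z')|$. If $z,z'$ are neighbours in $\Omega$, then $\Pi_T(z)\asymp\Pi_T(z')$.*

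*(c) Let $T'$ have the same size as $T$ and arise by moving each point at most one step. Then $|\Lambda_{T'}(z)|\asymp|\Lambda_T(z)|$ at distance at least $1/(2N)$ from both sets, and $\Pi_{T'}\asymp\Pi_T$ on $\Omega$.*

*Proof:* See Appendix A.

## III. Limits of Polynomial-Time Decoding

### A. Approximating the Best Localization

We begin with a benchmark. It is the classical key-equation method, applied jointly to all rows.

**Theorem 1.** *For every $M$, a deterministic polynomial-time algorithm achieves the factor $2^{O(N)}$ in Problem 1.*

*Proof:* See Appendix B.

The next theorem shows that this exponential loss is essentially unavoidable.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. The following statements hold even for inputs with $O(N)$-bit entries.*

*(a) For $M=N$, no polynomial-time algorithm achieves the factor $2^{N^{1-\epsilon}}$ unless P = NP.*

*(b) For $M=1$, no randomized polynomial-time algorithm achieves this factor with probability at least $2/3$ unless NP = RP.*

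*(c) Under the Exponential Time Hypothesis, no deterministic polynomial-time algorithm achieves the factor $2^{N/\log^4N}$ for $M=N$.*

*Proof:* See Appendix G.

Adding zero rows extends (b) to every polynomially bounded $M$.

**Corollary 1.** *Let $\mathbf F=N^{-1/2}(z^j)_{1\le j\le N-K,\ z\in\Omega}$. Unless NP = RP, no randomized polynomial-time algorithm, given $\mathbf b$, finds with probability at least $2/3$ an $A$-sparse vector $\mathbf x$ for which $\|\mathbf b-\mathbf F\mathbf x\|$ is within a factor $2^{N^{1-\epsilon}}$ of its minimum over $A$-sparse vectors.*

*Proof:* See Appendix G.

### B. Gaussian Precision Noise

Now let $M=1$ and scale the responses so that the entries of $P$ are i.i.d. $\mathcal{CN}(0,1)$.

**Definition 1.** An attack $E$ supported on a set $S$ of size $A$ is *$\gamma$-separated* if $\rho_E(S')\ge\gamma$ for every other set $S'$ of size $A$.

Let $\nu(S)$ be the least norm of a vector $\lambda$ that vanishes on $S$ and satisfies $\sum_z\lambda(z)c(z)=c(\beta)$ for all codewords. A master who is told $S$ and uses least squares estimates $c(\beta)$ with error $\mathcal{CN}(0,\nu(S)^2)$.

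**Theorem 3.** *Fix $\epsilon\in(0,1)$ and let $\gamma=2^{N^{1-\epsilon}}$.*

*(a) For every codeword and every $\gamma$-separated attack, exhaustive search in Problem 1 returns $S$ except with probability at most $2^Ne^{-\gamma^2/8}$. It then reproduces the estimate of the master who is told $S$.*

*(b) Unless NP = RP, no randomized polynomial-time decoder outputs $S$ with probability at least $1/N$ for every codeword and every $\gamma$-separated attack.*

*(c) The same is true of outputting a number within $\gamma\,\nu(S)$ of $c(\beta)$.*

*Parts (b) and (c) hold even if the codeword and the attack have entries of modulus $2^{O(N)}$.*

*Proof:* See Appendix H.

In particular, an efficient decoder must lose at least $N^{1-\epsilon}$ bits of accuracy to exhaustive search on some of these attacks.

## IV. A Colluding Attack That Encodes a Boolean System

A *Boolean system of size $n$* consists of at most $n$ equations $\sum_i a_id_i=a_0$ in unknowns $d\in\{0,1\}^n$, with integers $|a_i|\le2$. Circuit satisfiability reduces to this problem with linear blow-up and with the number of solutions preserved. Write an AND gate $z=x\wedge y$ as $x+y-2z-z'=0$ with a new unknown $z'$. Write a NOT gate as $x+z=1$, and set the output to $1$. A system can be padded with new unknowns set to $0$.

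From now on $n\to\infty$ and $N\ge n^9$.

### A. Placement of the Byzantine Workers

Let $\theta=2^{-200}$. Let $\delta>0$ be a sufficiently small rational constant, depending only on $R,\alpha,\beta$; in particular, $\delta\le\alpha^3/16$. Put $J=\lfloor\delta N/(10n)\rfloor$, and let $s$ be the largest odd integer not exceeding $\theta J$. Set
$$\Delta=\frac JN,\qquad \eta=\frac{2\pi s}N,\qquad k=\Big\lfloor \frac s{10}\Big\rfloor,\qquad L=n^4,\qquad G=e^{s\Delta^2/16}.$$
The number $G$ will be the gap of the reduction. We have $s=\Theta(N/n)$, $\eta\le2\pi\theta\Delta$, and
$$\log G=\Theta(N/n^3),\qquad nL\log N=o(\log G),\qquad \eta^{-1}\log G=o(s). \tag{2}$$

Split $\Omega$ into the arc $I=\{\zeta^j:-\lfloor A/2\rfloor\le j<\lceil A/2\rceil+ns\}$ and the remaining arc $O$. For $i\in[n]$ and $b\in\{0,1\}$, put
$$Q_i^b=\{\zeta^{iJ+b+2j}:|j|\le(s-1)/2\}.$$
The *block* $Q_i=Q_i^0\cup Q_i^1$ consists of $2s$ consecutive workers, who alternate between its two *halves*. Each half lies within $\eta$ of its centre $\zeta^{iJ+b}$. Distinct blocks are at least $2\Delta$ apart. The union $Q$ of the blocks lies within $\delta$ of the point $1$, while $O$ is at distance at least $\alpha$ from $1$.

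Put $F=I\setminus Q$, so that $|F|=A-ns$. For $d\in\{0,1\}^n$, define
$$U_d=\bigcup_iQ_i^{d_i},\qquad S_d=I\setminus U_d .$$
Then $|S_d|=A$. The set $S_d$ is the Byzantine set that represents $d$, and the honest workers are $U_d\cup O$.

### B. A Reference Polynomial

For a set $B\subset O$ of size $K-ns$, let $w_d=\Lambda_{U_d\cup B}$, which has degree $K$. Write $0$ for the all-zero assignment, and put
$$T_0=U_0\cup B,\qquad W=\max_O|w_0|,\qquad \kappa=|w_0(\beta)|/W .$$

**Lemma 2.** *A set $B$ with the following properties can be found in time polynomial in $N$.*

*(a) For every $d$, we have $|w_d|\lesssim W$ on $O$, $|w_d'|\gtrsim W$ on $B$, and $|w_d(\beta)|\asymp\kappa W$.*

*(b) If $h$ is supported on $Q\cup O$ and annihilates all codewords, then $\|h\|\lesssim\max_O|h|$.*

*(c) For every $d$, we have $\nu(S_d)\lesssim\kappa$, and the row $\kappa/(z-\beta)$ has residual $\asymp1$ at $S_d$.*

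*Proof:* See Appendix C.

Fix this $B$. For a row $y$ supported on $Q$, define the codeword
$$\mathcal I_dy(z)=w_d(z)\sum_{u\in U_d}\frac{y(u)}{(z-u)\,w_d'(u)} . \tag{3}$$
It agrees with $y$ on $U_d$. Hence $\rho_y(S_d)\le\sqrt N\max_O|\mathcal I_dy|$. We also write $\Psi_i=w_0/\Lambda_{Q_i^0}$ and $w_{i,b}=\Psi_i\Lambda_{Q_i^b}$. The latter is $w_d$ for the assignment with $b$ in position $i$ and zeros elsewhere.

### C. The Received Matrix

We first build a row that reads one bit of $d$. Let $c$ be the centre of $Q_i^1$. The other points of $Q_i^1$ form pairs $\{u,u'\}$ with $uu'=c^2$. Define
$$\widetilde\Phi_i(z)=\frac1{z-c}\prod_{\{u,u'\}}\left(1+\frac{\Delta^2cz}{(z-u)(z-u')}\right),\qquad \Phi_i=\frac{\widetilde\Phi_i}{\widetilde\Phi_i(\beta)} .$$
The row $r_i$ is supported on $Q_i^1$, where
$$r_i(u)=\kappa\,\frac{w_{i,1}'(u)}{w_{i,1}(\beta)}\operatorname{Res}_u\Phi_i .$$
The function $\Phi_i$ equals $1$ at $\beta$ but is tiny on the unit circle away from block $i$. This is what makes the reading of $d_i$ insensitive to the other bits.

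The matrix $Y$ has the following rows, where $\mathbf 1_u$ is the indicator of worker $u$.

- **Type 1.** The row $8^N\mathbf 1_u$, for each $u\in F$.
- **Type 2.** The row $W^{-1}\Pi_{T_0}(u)\mathbf 1_u$, for each $u\in Q$.
- **Type 3.** For each half $Q_i^b$, with centre $c$, and each $0\le j<s-2k$, the row supported on $Q_i^b$ with values
$$\theta^{-k}W^{-1}\eta^{s-1}\,\Psi_i(u)\,u^k\Big(\frac{u-c}\eta\Big)^j .$$
- **Type 4.** For each equation of the system, the row
$$\frac{G}{z-\beta}\Big(\sum_ia_ir_i(z)-a_0\kappa\Big).$$

There are at most $A+3ns+n\le N$ rows, and we add zero rows to make $M=N$. Type 1 forces the removal of $F$. Types 2 and 3 force the removal of one complete half of each block. Type 4 checks the equations.

**Lemma 3.** *For every $d$, the following hold.*

*(a) Each row of Type 1, 2 or 3 has residual $\lesssim1$ at $S_d$.*

*(b) $\max_O|\mathcal I_dr_i|\lesssim G^{-2}$ and $\mathcal I_dr_i(\beta)=\kappa\,(d_i+O^*(G^{-2}))$.*

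*(c) A row of Type 4 has residual $\lesssim1$ at $S_d$ if $d$ satisfies its equation, and $\gtrsim G$ otherwise.*

*Proof:* See Appendix D.

The next lemma excludes all other sets. It supplies an $L$-dimensional space of tests, which we need in order to pass to a single codeword.

**Lemma 4.** *For every $S\supset F$ of size $A$, there is a set $Z\subset\Omega\setminus S$ of size $K+L$ with the following property. Let $\deg q<L$ and $\max_{|z|=1}|q|=1$. Suppose that some block has, in each half, a point $u\notin S$ with $|q(u)|\ge N^{-L}$. Then the vector $h=q/\Lambda_Z'$ on $Z$ satisfies $\|Yh\|\ge G\|h\|$.*

*Proof:* See Appendix E.

Call $S$ a *solution set* if $S=S_d$ for a solution $d$ of the system.

**Proposition 1.** *Every solution set has $\rho_Y(S)\lesssim1$. Every other set of size $A$ has $\rho_Y(S)\gtrsim G$.*

*Proof:* See Appendix F.

### D. From Many Codewords to One

**Proposition 2.** *Let $\xi$ be a row of $N$ i.i.d. $\mathcal{CN}(0,1)$ variables, and let $y_0$ be any fixed row. With probability $1-o(1)$, we have $\|\xi\|\le N$, and $\rho_{\xi Y+y_0}(S)>G^{1/2}$ for every set $S$ of size $A$ that is not a solution set.*

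*Proof:* See Appendix F.

## V. Discussion on the Scope of the Lower Bounds

The decoders covered here see only the responses and must handle every codeword. The localizers of [1] depend only on the syndromes, so the lower bounds apply to them for every function and every dataset. A master who uses the dataset to recompute or verify responses is not covered.

The attack uses correlated complex errors of large dynamic range, placed in one arc of workers. It says nothing about the independent errors, short lengths or fixed word size of the experiments in [1].

Theorem 2 concerns localizers that discard exactly $A$ workers. Theorem 3(c) has no such restriction, since it refers only to the final estimate. It compares decoders attack by attack. It does not assert that the minimax error, taken over all attacks, is hard to attain.

## VI. Summary and Future Directions

At constant rate and constant Byzantine fraction, the best approximation factor for noisy error localization in polynomial time is $2^{N^{1-o(1)}}$, unless NP = RP. This holds within the radius where the noiseless problem is easy. The computational price observed in [1] therefore cannot be removed in the worst case by a better localizer.

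It remains open whether the factor $2^{o(N)}$ is achievable, and whether the single-codeword reduction can be derandomized. It is also open whether a comparable gap exists when the Byzantine errors are independent.

## Appendix

### A. Proof of Lemma 1

All distances in $\Omega$ are at most $2$, and $\Pi_T(z)\Pi_{\Omega\setminus T}(z)=N$ for $z\in\Omega$. This gives (a).

Among any $j$ points of $\Omega$, two are at least $(j-1)/2$ steps apart. So the $j$-th closest point of $\Omega$ to any $z\in\mathbb C$ is at distance at least $(j-1)/N$. Summing over the points $u\in\Omega$ with $|z-u|\ge1/(2N)$ gives $\sum1/|z-u|=O(N\log N)$. Over the same points, therefore,
$$\prod\Big(1+\frac{2\pi}{N|z-u|}\Big)\le N^{O(1)} .$$
The statements on $\Lambda_T$ follow by comparing factors, in both directions. For the statements on $\Pi_T$, first set aside the boundedly many factors, or matched pairs of factors, that involve $z$ or $z'$ as a point of the set. Each such factor that occurs lies in $[4/N,2]$. ∎

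### B. Proof of Theorem 1

Among polynomials $g$ of degree at most $A$ with some coefficient equal to $1$, minimize
$$\sum_{\text{rows }y}\ \sum_{j=1}^{A}\Big|\sum_{z\in\Omega}y(z)g(z)z^j\Big|^2 .$$
Output a set $\widehat S$ of $A$ points at which $|g|$ is smallest. This requires $A+1$ least-squares problems and some comparisons. All can be done exactly in $\mathbb Q(\zeta,\iota)$ in polynomial time.

Let $S^*$ be optimal, with residual $\rho^*$. Write $Y=C+E+\Xi$, where $E$ is supported on $S^*$ and $\Xi$ has Frobenius norm $\rho^*$. Codewords contribute nothing to the inner sums, because $K+2A\le N$. Taking $g$ to be $\Lambda_{S^*}$ divided by its largest coefficient shows that the minimum is $\lesssim(\rho^*)^2$.

Let $g$ be the minimizer and $\mu=\max_{|z|=1}|g|\ge1$. Writing $E_z$ for a column of $E$, we obtain
$$\Big\|\sum_{z\in S^*}E_z\,g(z)z^j\Big\|\lesssim\mu\rho^*\qquad(1\le j\le A).$$
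Fix $u\in S^*\setminus\widehat S$. Combine these sums using the coefficients of $\Lambda_{S^*\setminus\{u\}}$, whose moduli sum to at most $2^A$. By Lemma 1(a), $\|E_u\|\,|g(u)|\le2^{O(N)}\mu\rho^*$.

On $\widehat S\cup\{u\}$, the modulus of $g$ is at most $|g(u)|$. Lagrange interpolation on this set gives $\mu\le2^{O(N)}|g(u)|$. Thus $\|E_u\|\le2^{O(N)}\rho^*$ for all $u\in S^*\setminus\widehat S$, and $\rho_Y(\widehat S)\le2^{O(N)}\rho^*$. ∎

### C. Proof of Lemma 2

(a) Consider the weighted Vandermonde product
$$\prod_{u\in B}|\Lambda_{U_0}(u)|\prod_{\{u,u'\}\subset B}|u-u'| .$$
Start from any $B$, and exchange one point for another point of $O$ whenever this more than doubles the product. The product has at most $N^2$ factors, all in $[4/N,2]$. So the process stops after $O(N^2\log N)$ exchanges.

Exchanging $u\in B$ for $x\in O\setminus B$ multiplies the product by $|w_0(x)|/(|x-u|\,|w_0'(u)|)$. At termination, therefore, $|w_0'(u)|\ge W/4$ for all $u\in B$. Lemma 1(c) gives the claims for every $d$.

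(b) For $u\in Q$, consider the codeword
$$c_u(z)=\Big(\frac{1+z}2\Big)^{K-2ns}\Lambda_{Q\setminus\{u\}}(z).$$
On the unit circle, $|(1+z)/2|^2=1-|z-1|^2/4$. Also, $\Pi_Q(u)\ge(2ns-1)!\,(2/N)^{2ns-1}$ and $ns\le\delta N$. For small $\delta$, it follows that
$$\frac{\max_O|c_u|}{|c_u(u)|}\le\exp\Big(-\frac{\alpha^2K}{20}+O\big(N\delta\log(1/\delta)\big)\Big)\le1,$$
where the implied constant is absolute. Since $h$ annihilates $c_u$, we get $|h(u)|\le\sum_{z\in O}|h(z)|$. This proves (b).

(c) Choose $x\in O$ with $|w_0(x)|=W$. Put $Z=U_d\cup B\cup\{x\}$ and $h=1/\Lambda_Z'$. By (a) and Lemma 1(c), $|h|\lesssim1/W$ on $O$. By (b), $\|h\|\lesssim1/W$. Moreover, $|\Lambda_Z(\beta)|\asymp\kappa W$.

For every codeword $c$, Lagrange's formula gives
$$c(\beta)=\Lambda_Z(\beta)\sum_z\frac{h(z)c(z)}{\beta-z} .$$
Hence $\nu(S_d)\lesssim\kappa$. Taking $c=1$ and applying (1) shows that $\kappa/(z-\beta)$ has residual $\gtrsim1$.

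For the upper bound, subtract from this row the codeword $\kappa\,(1-w_d(z)/w_d(\beta))/(z-\beta)$. The difference is $\kappa\,w_d(z)/(w_d(\beta)(z-\beta))$. It vanishes on $U_d$ and has modulus $\lesssim1$ on $O$. ∎

### D. Proof of Lemma 3

(a) Rows of Type 1 vanish outside $S_d$. So does a row of Type 2 with $u\notin U_d$. If $u\in U_d$, then $|w_d'(u)|\asymp\Pi_{T_0}(u)$, and (3) has modulus $\lesssim1$ on $O$.

A row $y$ of Type 3 vanishes outside $S_d$ unless $d_i=b$. In that case put $g=w_{i,b}/w_d$. Its zeros and poles lie in the other blocks, so $|g|\lesssim1$ on the circle $|z-c|=\Delta$ by Lemma 1(c). For $x\in O$, the residue theorem gives
$$\mathcal I_dy(x)=\frac{\theta^{-k}\eta^{s-1}w_d(x)}{2\pi\iota\,W}\oint_{|z-c|=\Delta}\frac{g(z)\,z^k\,((z-c)/\eta)^j}{(x-z)\,\Lambda_{Q_i^b}(z)}\,dz .$$
On the contour, $|\Lambda_{Q_i^b}|\ge(\Delta/2)^s$, $|z|\le2$ and $|x-z|\ge\alpha/2$. Since $j\le s-2k-1$, we obtain
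$$|\mathcal I_dy(x)|\lesssim\theta^{-k}2^{s+k}(\eta/\Delta)^{2k}\le2^{s+k}(4\pi^2\theta)^k\le1 .$$

(b) Let $c$ be the centre of $Q_i^1$, and let $uu'=c^2$. Then
$$\frac{(z-u)(z-u')}{cz}=\frac zc+\frac cz-2+|u-c|^2 .$$
For $|z|=1$, this equals $|u-c|^2-|z-c|^2$. If also $|z-c|\ge2\Delta$, every factor of the product in $\widetilde\Phi_i$ lies in $[0,1-\Delta^2/4]$.

At $z=\beta$, the displayed expression has real part at least $(\beta+1/\beta)(1-\delta^2/2)-2$, which is positive for small $\delta$. Every factor then has modulus at least $1$, so $|\widetilde\Phi_i(\beta)|\ge1/(\beta+1)$. Consequently,
$$|\Phi_i|\lesssim e^{-s\Delta^2/8}=G^{-2}\qquad\text{on }O\text{ and on the other blocks.} \tag{4}$$

If $d_i=0$, then $\mathcal I_dr_i=0$. If $d_i=1$, put $g=w_{i,1}/w_d$. Its poles are simple, lie in the other blocks, and have residues of modulus $\lesssim1$ by Lemma 1(c). The function $g\Phi_i$ vanishes at infinity, so it is the sum of its principal parts. Using (4), we find for $z\in O\cup\{\beta\}$ that
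$$\sum_{u\in Q_i^1}\frac{g(u)\operatorname{Res}_u\Phi_i}{z-u}=g(z)\Phi_i(z)+O^*(G^{-2}).$$
Since $w_{i,1}'=g\,w_d'$ on $Q_i^1$, formula (3) becomes
$$\mathcal I_dr_i(z)=\frac{\kappa}{w_{i,1}(\beta)}\Big(w_{i,1}(z)\Phi_i(z)+w_d(z)\,O^*(G^{-2})\Big).$$
Both claims now follow from (4), $\Phi_i(\beta)=1$ and Lemma 2(a).

(c) Put $p=\sum_ia_i\mathcal I_dr_i$, and subtract the codeword $G(p(z)-p(\beta))/(z-\beta)$ from the row. The difference is
$$G\,\frac{\sum_ia_ir_i(z)-p(z)}{z-\beta}+G\Big(\sum_ia_id_i-a_0+O^*(G^{-2})\Big)\frac\kappa{z-\beta},$$
where the $O^*$ term does not depend on $z$. The first summand vanishes on $U_d$ and is $O^*(G^{-1})$ on $O$. Apply Lemma 2(c) to the second. ∎

### E. Proof of Lemma 4

**Step 1: choice of $Z$.** The set $O\setminus B$ has $N-A-K\ge L$ points. Let $X$ consist of $L$ of them that are closest to $B$ along the arc $O$. Each is within $L$ steps of $B$. Put $Z_0=T_0\cup X$. By Lemma 1(b) and Lemma 2(a),
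$$\Pi_{Z_0}\ge N^{-O(L)}W\qquad\text{on }B\cup X. \tag{5}$$

Let $\ell=|S\cap O|$ and $U=Q\setminus S$. Then $\ell\le ns$ and $|U|=ns+\ell$. Choose $D\subset B\cup X$ of size $\ell$ containing $S\cap(B\cup X)$, and put
$$Z=U\cup\big((B\cup X)\setminus D\big),\qquad H=\frac{\Lambda_{Z_0}}{\Lambda_Z}=\frac{\Lambda_{U_0}\Lambda_D}{\Lambda_U} .$$
Then $|Z|=K+L$ and $H(\infty)=1$. Define
$$\mathcal D=\{z:|z|\le2,\ \operatorname{dist}(z,Z\cup Z_0)\ge1/N\},\qquad \Gamma=\max_{\mathcal D}|H| .$$
The circle $|z|=1+1/N$ lies in $\mathcal D$, so $\Gamma\ge1$ by the maximum principle.

Let $q$ and $h$ be as in the statement. Assume, for a contradiction, that $\|Yh\|<G\|h\|$.

**Step 2: upper bounds on $\Gamma$ and $\|h\|$.** On $Z\cap O$, we have $|h|\le|H|/\Pi_{Z_0}$. By (5) and Lemma 2(b),
$$W\|h\|\le N^{O(L)}\max_O|H| . \tag{6}$$

Next, $\deg(qw_0)<|Z|$, so
$$q(z)H(z)=\Lambda_X(z)\sum_{u\in Z}\frac{w_0(u)h(u)}{z-u} .$$
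Every numerator has modulus at most $GW\|h\|$. For $u\in O$ this follows from the definition of $W$, and for $u\in Q$ from the rows of Type 2.

Given $z_0\in\mathcal D$, Cauchy's estimates and the normalization of $q$ provide a point $z$ with $|z-z_0|=1/(2N)$ and $|q(z)|\ge N^{-O(L)}$. Lemma 1(b) gives $|H(z_0)|\asymp|H(z)|$. Therefore
$$\Gamma\le N^{O(L)}G\,W\|h\| . \tag{7}$$

We use Harnack's inequality in the following form [18]. Suppose $\phi\ge0$ is harmonic outside a disc of radius $r$, including at infinity. At distance $r/t$ from the centre, where $0<t<1$, it satisfies
$$\frac{1-t}{1+t}\,\phi(\infty)\le\phi\le\frac{1+t}{1-t}\,\phi(\infty).$$

Put $H_0=(z-1)^\ell\Lambda_{U_0}/\Lambda_U$. Its zeros and poles lie within $\delta$ of $1$, and $H_0(\infty)=1$. The circle $|z-1|=2\delta$ lies in $\mathcal D$ and is at distance at least $\alpha/2$ from $D$. On and outside this circle, therefore,
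$$|H_0|\le\Gamma_0:=\Gamma\,(4\delta/\alpha)^\ell .$$
Apply Harnack's inequality to $\log(\Gamma_0/|H_0|)$. At points of $O$ we have $t\le2\delta/\alpha\le1/3$, so $|H_0|\le\Gamma_0^{1/2}$ there. Hence
$$\max_O|H|\le\Gamma_0^{1/2}(2/\alpha)^\ell=\Gamma^{1/2}(16\delta/\alpha^3)^{\ell/2}\le\Gamma^{1/2}. \tag{8}$$
By (2), $N^{O(L)}=G^{o(1)}$. Combining (6), (7) and (8) gives
$$\Gamma\le G^3,\qquad W\|h\|\le G^2. \tag{9}$$

**Step 3: a lower bound at each point of $U$.** Fix $u\in U$ and put $z_1=(1+\eta)u$. Apply Harnack's inequality to $\log(\Gamma/|H|)$ outside the circle $|z|=1+1/N$. With (9) and (2), it gives
$$|H(z_1)|\ge\Gamma^{-6/\eta}=e^{-o(s)} .$$
For $a\in\Omega$, we have $|z_1-a|^2=\eta^2+(1+\eta)|u-a|^2$. It follows that $|\Lambda_Z(z_1)|\ge\eta\,\Pi_Z(u)$, and that
$$|\Lambda_{Z_0}(z_1)|\le\Pi_{Z_0}(u)\,(1+\eta)^{N/2}\prod_{j\ge1}\Big(1+\frac{(\pi s/2)^2}{j^2}\Big)\le e^{9s}\,\Pi_{Z_0}(u).$$
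Here we used $\prod_{j\ge1}(1+x^2/j^2)\le e^{\pi x}$ and $\pi+\pi^2/2<9$. Since $\Pi_{Z_0}(u)\le2^L\Pi_{T_0}(u)$, another application of (9) yields
$$\frac{\Pi_{T_0}(u)}{\Pi_Z(u)}\ge e^{-9s-o(s)}\,W\|h\| . \tag{10}$$

**Step 4: alternation.** Let $Q_i$ be the block in the hypothesis, and let $u_b\in Q_i^b\cap Z$ satisfy $|q(u_b)|\ge N^{-L}$ for $b=0,1$. Order $\Omega$ by argument in $(-\pi,\pi]$. For $u\in Q_i^b$, define $\sigma_b(u)=0$ if $u\notin Z$, and otherwise
$$\sigma_b(u)=(-1)^{\#\{a\in Q_i^b:\,a>u\}+\#\{a\in Z:\,a>u\}} .$$
Call two consecutive points $u,u'$ of $Q_i^b$ a *changing pair* if $\sigma_b(u)\sigma_b(u')\le0$.

The block contains $(s-1)/2$ disjoint groups of four consecutive workers. Each group contains one pair from each half. If a point of the group is outside $Z$, its pair is changing. If all four points are in $Z$, both pairs are changing, because within a pair the two counts change by one and by two.

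Put $m=2k+L$, so that $m\le(s-1)/4$ for large $n$. Some half $Q_i^b$ then has $m$ disjoint changing pairs. Keep $m-1$ of them that avoid $u_b$. Each contains a point with $\sigma_b\ge0$ and a point with $\sigma_b\le0$. Choosing one point from each and adding $u_b$, we obtain
$$T=\{t_1<\dots<t_m\}\subset Q_i^b$$
such that the numbers $(-1)^j\sigma_b(t_j)$ are all nonnegative or all nonpositive.

**Step 5: contradiction.** Let $c$ be the centre of $Q_i^b$. Put
$$q^*(z)=z^{L-1}\,\overline{q(1/\bar z)},\qquad p=\eta^{m-1}\Lambda_{Q_i^b\setminus T}\;q^* .$$
Then $\deg p<s-2k$. The roots of $\Lambda_{Q_i^b\setminus T}$ lie within $\eta$ of $c$, and the coefficients of $q^*$ have modulus at most $1$. Hence
$$p(z)=\eta^{s-1}\sum_jp_j\Big(\frac{z-c}\eta\Big)^j,\qquad \sum_j|p_j|\le L\,2^{s+L}.$$
Combine the rows of Type 3 on $Q_i^b$ with coefficients $p_j$, and pair the result with $h$. Since $\|Yh\|<G\|h\|$, we get
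$$\frac{\theta^{-k}\eta^{m-1}}W\left|\sum_{u\in T\cap Z}\frac{\Psi_i(u)\,\Lambda_{Q_i^b}'(u)\,u^{k+L-1}}{\Lambda_T'(u)\,\Lambda_Z'(u)}\,|q(u)|^2\right|\le2^{s+o(s)}\|h\| . \tag{11}$$

We claim that the nonzero terms of this sum have the same phase. Write $u=e^{\iota\varphi}$ and $a=e^{\iota\varphi_a}$, so that
$$u-a=2\iota\,e^{\iota(\varphi+\varphi_a)/2}\sin\frac{\varphi-\varphi_a}2 .$$
For $u$ in a set $V$, the number $\Lambda_V'(u)$ is thus the product of a constant, the factor $e^{\iota(|V|-2)\varphi/2}$, and a real number of sign $(-1)^{\#\{a\in V:\,a>u\}}$. On the block, $\Psi_i(u)$ is a constant times $e^{\iota(K-s)\varphi/2}$ times a positive number. The total exponent of $e^{\iota\varphi/2}$ in a term of (11) is
$$(K-s)+(s-2)+2(k+L-1)-(m-2)-(K+L-2)=0 .$$
Up to a common constant, the remaining sign at $t_j$ is $(-1)^j\sigma_b(t_j)$. Step 4 now proves the claim.

We may therefore keep only the term $u=u_b$. At this point,
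$$|\Lambda_T'(u)|\le(2\eta)^{m-1},\qquad |q(u)|^2\ge N^{-2L},\qquad |\Psi_i(u)\Lambda_{Q_i^b}'(u)|=|w_{i,b}'(u)|\asymp\Pi_{T_0}(u).$$
Then (10) and (11) give $\theta^{-k}\le2^{s+m}e^{9s+o(s)}\le e^{11s}$. But $\theta^{-k}=2^{20s-O(1)}>e^{13s}$ for large $n$, a contradiction. ∎

### F. Proofs of Propositions 1 and 2

**Proposition 1.** Lemma 3 handles every set of the form $S_d$. Let $S$ be any other set of size $A$.

Suppose that some $u\in F$ is outside $S$. Choose $Z\ni u$ of size $K+1$ disjoint from $S$, and let $h=1/\Lambda_Z'$. By Lemma 1(a), $|h(u)|\gtrsim4^{-N}\|h\|$. A row of Type 1 gives
$$\|Yh\|\gtrsim2^N\|h\|, \tag{12}$$
and (1) applies.

Now suppose that $S\supset F$. If $S$ contained a complete half of every block, it would contain some $S_d$ and hence equal it. So some block has a point outside $S$ in each half. Apply Lemma 4 with $q=1$, and then (1). ∎

**Proposition 2.** Markov's inequality gives $\|\xi\|\le N$ with probability $1-o(1)$.

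Let $Y_S$ be the matrix of least-squares residual vectors of the rows of $Y$ on $\Omega\setminus S$. Its Frobenius norm is $\rho_Y(S)$, and $Y_Sh=Yh$ for the vectors $h$ in (1). The residual vector of $\xi Y+y_0$ is $\xi Y_S$ plus a fixed vector.

Suppose that $Y_S$ has $j$ singular values at least $\tau$. In the singular bases, this residual vector has $j$ independent complex Gaussian coordinates of variance at least $\tau^2$. Bounding their densities gives
$$\Pr\big[\rho_{\xi Y+y_0}(S)\le G^{1/2}\big]\le(G/\tau^2)^j. \tag{13}$$
We sum (13) over three classes of sets that are not solution sets.

*Sets that do not contain $F$.* By (12), we may take $j=1$ and $\tau\gtrsim2^N$. There are at most $2^N$ sets, so the total is $\lesssim G\,2^{-N}=o(1)$.

*Sets containing $F$ for which some block has at least $L$ points outside $S$ in each half.* Let $\deg q<L$ and $\max_{|z|=1}|q|=1$. By Lagrange interpolation, any $L$ points of $\Omega$ include one with $|q|\ge N^{-L}$. Lemma 4 therefore gives $\|Y_Sh\|\ge G\|h\|$ on an $L$-dimensional space. We may take $j=L$ and $\tau=G$. The total is at most $2^NG^{-L}=o(1)$, since $L\log G=\Theta(nN)$.

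*The remaining sets.* Each contains all but at most $nL$ points of some $S_d$, and has the same size as $S_d$. Their number is at most $2^nN^{O(nL)}=G^{o(1)}$, by (2). Proposition 1 allows $j=1$ and $\tau\gtrsim G$. The total is $G^{-1+o(1)}=o(1)$. ∎

### G. Proofs of Theorem 2 and Corollary 1

By Lemma 1(a), the entries of $Y$ and of the rows $r_i$ have modulus $2^{O(N)}$. They are explicit expressions, computable to polynomially many bits in time polynomial in $N$. Rounding to $N$ fractional bits changes every residual by $o(1)$. Gaussian variables can be sampled to the required precision with negligible statistical error.

Take $N=n^p$, where $p=\max(9,\lceil4/\epsilon\rceil)$. By (2), $2^{N^{1-\epsilon}}=G^{o(1)}$.

For (a), suppose that the system is solvable. By Proposition 1, an algorithm achieving this factor on $Y$ must output a solution set. We read $d$ from its output and check the equations. This decides solvability in polynomial time.

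For (b), use the single row $y=\xi Y$. A solution set has $\rho_y(S_d)\le\|\xi\|\rho_Y(S_d)$. With probability $1-o(1)$, this is $\lesssim1$ while all other residuals exceed $G^{1/2}$, by Proposition 2. Proceed as in (a). The answer is checked, so the error is one-sided and NP = RP.

For (c), take $N=2^{\lceil n^{4/5}\rceil}$. Then $\log G=\Omega(N/\log^{15/4}N)$, so the argument of (a) solves systems of size $n$ in time $2^{O(n^{4/5})}$. The Exponential Time Hypothesis and the sparsification lemma [20] exclude time $2^{o(n)}$ for 3-SAT instances with $O(n)$ variables and clauses. These instances reduce to systems of size $O(n)$, a contradiction.

For Corollary 1, note that $\mathbf F$ has orthonormal rows and that its kernel is the code. Hence $\rho_y(S)$ is the minimum of $\|\mathbf Fy-\mathbf F\mathbf x\|$ over $\mathbf x$ supported on $S$. Repeat the proof of (b) with $\mathbf b$ a rounding of $\mathbf Fy$, treating $y$ as a column. ∎

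### H. Proof of Theorem 3

(a) The true set has residual at most $\|P\|$, and every other set has residual at least $\gamma-\|P\|$. Failure thus requires $\|P\|\ge\gamma/2$. Since $\mathbb E\,e^{\|P\|^2/2}=2^N$, Markov's inequality gives the stated bound.

(b) By Valiant and Vazirani [19], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with inverse-polynomial probability. It therefore suffices to solve systems with a unique solution $d$. Take $N=n^p$ as above, so that $\gamma=G^{o(1)}$.

Let $y=\xi Y$ and condition on the event in Proposition 2. Least squares on $\Omega\setminus S_d$ gives
$$y=c+E+\Xi,$$
where $c$ is a codeword, $E$ is supported on $S_d$, and $\|\Xi\|\lesssim1$. Lagrange interpolation and Lemma 1(a) bound the entries of $c$ and $E$ by $2^{O(N)}$. For every other set $S'$ of size $A$, we have $\rho_E(S')\ge G^{1/2}-\|\Xi\|$. So the attack $G^{-1/4}E$ is $\gamma$-separated.

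Give the decoder $G^{-1/4}y+P$, with fresh Gaussian noise $P$. The law of this input is within total variation distance $G^{-1/4}\|\Xi\|=o(1/N)$ of the law of $G^{-1/4}(c+E)+P$. The latter is a legitimate input. The decoder therefore returns $S_d$, and hence $d$, with probability at least $1/(2N)$.

(c) Put $y_0=G\sum_i2^{-i}r_i$. Condition on the conclusion of Proposition 2 for both shifts, $0$ and $y_0$. By Lemma 3(b),
$$y+y_0=c'+E'+\Xi',\qquad c'=c+\mathcal I_dy_0,$$
where $E'$ is supported on $S_d$ and $\|\Xi'\|\lesssim1$. As in (b), the attack $G^{-1/4}E'$ is $\gamma$-separated and all entries are $2^{O(N)}$. Lemma 3(b) also gives
$$c'(\beta)-c(\beta)=G\kappa\Big(\sum_i2^{-i}d_i+O^*(G^{-2})\Big).$$

Run the decoder on $G^{-1/4}y$ and on $G^{-1/4}(y+y_0)$, adding independent noise to each. With probability at least $1/(4N^2)$, both estimates have error at most $\gamma\,\nu(S_d)$. By Lemma 2(c), this error is $\lesssim\gamma\kappa$.

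Divide the difference of the two estimates by $G^{3/4}\kappa$. The result is $\sum_i2^{-i}d_i$ up to an error $G^{-3/4+o(1)}$, which is less than $2^{-n-2}$ by (2). Rounding recovers $d$, and NP = RP follows as in (b). ∎
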